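# Asymptotically Optimal Coverage and Partitioning of Graphs by Contact Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we show that mobile agents can optimize their deployment on an unknown connected graph when all that an agent senses about its teammates is whether one of them is on its own node. Optimality is global, and it holds in the long run as a noise parameter vanishes. Each agent stores and patrols a connected territory, and it gives up a node more readily when it meets another agent there. We prove that this rule reproduces the Gibbs distribution up to factors independent of the noise. As a result, it minimizes any sum of private costs over connected partitions, which includes the $p$-median problem. It also maximizes the coverage of agents with private ranges, with a convergence time whose noise exponent exceeds that of communication-based binary log-linear learning by at most two. For a noisy contact bit with error probabilities below one, finite-state agents can achieve these limits on all graphs if and only if the errors are one-sided. Finally, we disprove and correct the parameter condition of an earlier communication-free algorithm.

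## I. Introduction

Teams of mobile agents are often asked to divide a network among themselves and to find good locations from which to serve it. A recurring question is how much the agents must know about each other to do this well.

One line of work follows Lloyd's method, in which neighboring agents use each other's positions to reach a centroidal Voronoi configuration (e.g., [2]). On graphs, occasional exchanges of territories lead to pairwise-optimal partitions [3], and other communication-based methods give constant-factor approximations (e.g., [4], [5]). Another line of work uses game theoretic learning to select global optima (e.g., [6], [7]). For instance, binary log-linear learning (BLLL) [8] maximizes the number of covered nodes, but its utilities are computed through communications.

Yazıcıoğlu, Egerstedt, and Shamma [1] removed these communications with their communication-free coverage maximization (CFCM) algorithm. In CFCM, an agent occasionally tours its surroundings and tests which nodes are covered by others. The test works because all agents have the same range and can detect each other within that range. The tours must be rare enough not to corrupt each other, and the required rarity depends on the unknown graph. The method does not address unequal ranges or partitioning costs.

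Payoff-based rules do not directly fill this gap, since they require each agent to observe the payoff of its whole action (e.g., [8], [9]). Collisions have been used to allocate one resource per agent (e.g., [10], [11]). They can also carry coded messages in suitably organized protocols (e.g., [12], [13]).

In this paper, we show that chance encounters are enough for global optimality, with no identifiers, codes, or utility estimates. The main results are as follows.

1. A patrolling rule selects the global maximizers of any objective made of normalized monotone submodular node rewards and private costs. An agent observes only its marginal reward at its current node, relative to the agents physically there (Theorem 4.4).
2. With one contact bit, the rule finds optimal connected partitions for arbitrary private costs (Theorem 5.1) and optimal coverage for private ranges (Theorem 5.3). Its parameters need no information about the graph or the team. For coverage, the lack of communication adds at most 2 to the exponent of the convergence time.
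3. Finite-state agents can tolerate missed contacts or false alarms, but not both (Theorem 6.2).
4. The condition $r>\nu(\mathcal G)$ in the main theorem of [1] is not sufficient. The condition $r\ge2\nu(\mathcal G)$ is sufficient, and the factor 2 is sharp (Theorem 7.1).

As in [1], these are small-noise results. The constants depend on the instance and can be very large. No running time polynomial in the network size is claimed for these NP-hard problems.

We borrow node-wise partial utilities from [1], the patrolling of a stored territory from [3], and separable welfare functions from [14]. The new step is to let the patrol itself stand in for the computation of utilities.

Section II states the problems, and Section III casts them as a game. Section IV gives the algorithm and its analysis, which Section V applies to the two problems. Section VI treats unreliable sensors, Section VII revisits CFCM, and Section VIII closes with some remarks.

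## II. Coverage and Partitioning with Contact Sensing

### A. Graph Theory Concepts

Throughout, $\mathcal G=(V,E)$ is a connected undirected graph with $n$ nodes and distance $d$. We write $\mathcal N_v^\delta=\{v':d(v,v')\le\delta\}$. A nonempty set $F\subseteq V$ is *connected* if it induces a connected subgraph, and $d_F$ is the distance in that subgraph. We also write $[y]^+=\max\{y,0\}$.

### B. Problem Formulation

The agents $I=\{1,\dots,m\}$ act simultaneously in discrete time and use independent randomness. Agent $i$ has a position $x_i\in V$ and crosses at most one edge per step. Several agents may share a node. An agent can store a subgraph, recognize its nodes, and inspect the nodes adjacent to its position, including their incident edges.

A *contact sensor* reports whether another agent is at $x_i$. It raises a false alarm with probability $\alpha<1$ and misses a contact with probability $\beta<1$, independently across agents and steps. Until Section VI, we assume $\alpha=0$. The agents need not know $\beta$.

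**Partitioning problem.** Let $m\le n$. Agent $i$ has a private real cost $J_i(p,F)$ for serving a connected set $F$ from a node $p\in F$. The goal is to minimize $\sum_iJ_i(p_i,F_i)$ over all partitions of $V$ into connected sets $F_1,\dots,F_m$ and all $p_i\in F_i$.

**Coverage problem.** Agent $i$ has a private integer range $\delta_i\ge1$. The goal is to find a placement $x\in V^m$ that maximizes
$$f(x)=\Big|\bigcup_i\mathcal N_{x_i}^{\delta_i}\Big|.$$
The problem of [1] has equal ranges and a stronger sensor.

### C. Solution Approach

Suppose that each agent claims a set of nodes and never leaves it. An encounter at a node then proves that the node is claimed at least twice. The absence of an encounter proves nothing, since the other claimant may be elsewhere.

This uncertainty does not need to be resolved. Let an agent give up its current node with probability $\epsilon$ upon contact and $\epsilon^2$ otherwise. A shared node is then given up at a rate of order $\epsilon$, and an exclusive node at a rate of order $\epsilon^2$. The frequency of encounters affects only the constants.

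## III. Game Theoretic Formulation

### A. Territory Game

An action of agent $i$ is a pair $a_i=(p_i,F_i)$, where the *territory* $F_i$ is connected and contains the *post* $p_i$. There are three kinds of *revisions*:

- an *annexation* adds one node to the territory;
- a *release* removes one node other than the post;
- a *shift* moves the post along an edge within the territory.

The action set $A_i$ may be any set of such pairs in which every two actions are joined by a sequence of revisions within $A_i$. Each agent has an arbitrary private cost $c_i:A_i\to\mathbb R$.

Each node has a reward $W_v:2^I\to\mathbb R$, with partial utilities $u_i(v,S)=W_v(S\cup\{i\})-W_v(S)$. We assume that the rewards are monotone, submodular, and normalized:
$$0\le u_i(v,S')\le u_i(v,S)\le1\quad\text{for }S\subseteq S'\subseteq I\setminus\{i\}.\tag{1}$$
Let $I_v(a)=\{i:v\in F_i\}$ be the *claimants* of $v$. The objective is
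$$\phi(a)=\sum_vW_v(I_v(a))-\sum_ic_i(a_i).\tag{2}$$
This is a potential for the utilities $\sum_{v\in F_i}u_i(v,I_v(a)\setminus\{i\})-c_i(a_i)$, which the agents never observe.

Instead, let $S_i$ be the set of other agents physically at $x_i$. Agent $i$ receives a reading
$$\hat u_i\in[u_i(x_i,S_i),1],$$
which equals $u_i(x_i,S_i)$ with probability at least some $\sigma>0$. The readings are drawn independently, with laws determined by the current positions.

Both problems of Section II will use the *unit reward*, for which $W_v(S)=1$ if $S\ne\emptyset$ and $W_v(\emptyset)=0$. In that case, $\hat u_i$ is one minus the contact bit, and $\sigma=1-\beta$. Rewards such as $k$-fold coverage, $\min\{|S|,k\}$, can be handled with a head count.

### B. Stochastic Stability Concepts

Consider an irreducible Markov chain $P$ on $N$ states that depends on $\epsilon\in(0,1)$, and let $\mu$ be its stationary distribution. A state $z$ is *stochastically stable* if $\liminf_{\epsilon\to0}\mu(z)>0$.

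We will use the Markov chain tree theorem, which also holds for reducible chains [15]. Consider the spanning forests of possible transitions that are directed toward their roots and have as many edges as possible. Weigh each forest by the product of its transition probabilities. Starting from $y$, the expected long-run fraction of time at $z$ is the fraction of the total weight on forests that lead $y$ to the root $z$. In particular, if an irreducible chain has transition probabilities of order $\epsilon^{R(y,z)}$, its stochastically stable states are the roots of the spanning trees with the least total $R$ (cf. [16]).

Fix positive weights $\pi(z)$ and a constant $\theta\in(0,1]$. We say that a path has *level at most $h$* if each of its transitions satisfies
$$\pi(y)P(y,y')\ge\theta\epsilon^h.$$
The next lemma is a quantitative form of the weak reversibility and order balance arguments in [17], [18].

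**Lemma 3.1.** *Suppose that, for every possible transition $z\to z'\ne z$, there is an $h$ such that $\pi(z)P(z,z')\le\epsilon^h$ and some path from $z'$ to $z$ has level at most $h$. Then, with $C=(N^2/\theta)^N$,*
$$\frac{\mu(y)}{\mu(z)}\le C\,\frac{\pi(y)}{\pi(z)}\quad\text{for all }y,z.$$

*Proof.* Order the states so that the values of $\mu/\pi$ are $\gamma_1\ge\dots\ge\gamma_N$. Let $S$ consist of the first $j<N$ states. Let $Q>0$ be the largest value of $\pi(z)P(z,z')$ over the transitions entering $S$.

The return path of a maximizing transition must leave $S$, so the stationary flow out of $S$ is at least $\gamma_j\theta Q$. The flow into $S$ is at most $\gamma_{j+1}N^2Q$. The two flows are equal, so $\gamma_j\le(N^2/\theta)\gamma_{j+1}$. Multiplying over $j$ proves the claim. ∎

**Lemma 3.2.** *Suppose that from every state $z$ there is a path to a set $Y$ whose transitions satisfy $\mu(y)P(y,y')\ge\eta\mu(z)$. Then the expected hitting time of $Y$ is at most $N^2/\eta$ from any state.*

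*Proof.* Let $K(y,y')$ be the expected time to go from $y$ to $y'$ and back. This quantity satisfies the triangle inequality. The mean time between two uses of a transition $y\to y'$ is $1/(\mu(y)P(y,y'))$, and this is an upper bound on $K(y,y')$.

Take $z\notin Y$, make its path simple, and let $z^*\in Y$ be the endpoint. Then $K(z,z^*)\le N/(\eta\mu(z))$. Starting from $z$, the expected number of visits to $z$ before $z^*$ is $\mu(z)K(z,z^*)$ [19, Ch. 2]. Hence, from any state, $z$ is visited at most $N/\eta$ times in expectation before $Y$ is reached. Summing over $z$ proves the claim. ∎

## IV. Communication-Free Potential Maximization

### A. CTL Algorithm

Let $A_i^c(a_i,x_i)$ consist of $a_i$ and the actions in $A_i$ obtained from it by a shift, by annexing a neighbor of $x_i$, or by releasing $x_i$. This set has at most $2n$ elements. The algorithm has a noise parameter $\epsilon$ and a parameter $q$ that sets how often an agent at its post becomes active.

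> **Algorithm I: Contact-Driven Territory Learning (CTL)**
>
> 1. **initialization:** $\epsilon,q\in(0,1)$; any $a_i=(p_i,F_i)\in A_i$ with $x_i\in F_i$.
> 2. **repeat** at each time step
> 3. &emsp;If $x_i=p_i$, skip this step with probability $1-q$.
> 4. &emsp;With probability $1/2$, move to a uniformly random node of $\mathcal N^1_{x_i}\cap F_i$.
> 5. &emsp;Otherwise:
> 6. &emsp;&emsp;Pick $a_i'$ uniformly from $A_i^c(a_i,x_i)$.
> 7. &emsp;&emsp;Set $w=1+\hat u_i$ for a release, $w=1$ for an annexation, and $w=0$ otherwise.
> 8. &emsp;&emsp;With probability $\epsilon^{\,w+[c_i(a_i')-c_i(a_i)]^+}$, set $a_i=a_i'$.
> 9. &emsp;&emsp;If $x_i$ was released, move to a uniformly random neighbor in the new territory.
> 10. **end repeat**

Line 9 is always feasible, since the old territory was connected and the post remains. Thus CTL induces a Markov chain on the states $z=(a,x)$ with $x_i\in F_i$ for all $i$. Let $N$ be the number of these states.

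### B. Limiting Behavior

We use
$$\pi(a,x)=\epsilon^{-\phi(a)},\qquad\theta=\kappa^m,\qquad\kappa=\frac{q\sigma}{4n^2}.$$
Call two profiles $a,b$ *adjacent* if they differ by one revision of one agent $i$. For such profiles, define
$$R(a,b)=[c_i(b_i)-c_i(a_i)]^++\begin{cases}0&\text{for a shift,}\\1&\text{for an annexation,}\\1+u_i(v,I_v(a)\setminus\{i\})&\text{for a release of }v,\end{cases}$$
and let $H(a,b)=R(a,b)-\phi(a)$. By (2), $R(a,b)-R(b,a)=\phi(a)-\phi(b)$. Hence
$$H(a,b)=H(b,a)\ge\max\{-\phi(a),-\phi(b)\}.\tag{3}$$

The definition of $R$ involves all claimants of a node, whereas an agent senses only those present. We first show that patrolling closes this gap.

**Lemma 4.1.** *Any two states with the same profile $a$ are joined by a path of level at most $-\phi(a)$. If $a$ and $b$ are adjacent, then any state with profile $a$ is joined to any state with profile $b$ by a path of level at most $H(a,b)$.*

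*Proof.* Staying in place, or making any specified step within the territory, has probability at least $q/(2n)\ge\kappa$. The territories are connected, so the first claim follows.

For the second claim, first rearrange the positions as follows. For an annexation of $v$, bring the revising agent next to $v$. For a release of $v$, bring *all* claimants of $v$ to that node. A shift needs no preparation.

The revision, together with a specified move in line 9 if needed, now has probability at least $\kappa\epsilon^{R(a,b)}$. Each other agent keeps its state with probability at least $\kappa$. This transition therefore has level at most $H(a,b)$. Finally, rearrange the positions within $b$. By (3), neither rearrangement exceeds the stated level. ∎

In particular, the chain is irreducible. It is also aperiodic, since it has self-loops. Next, we show that simultaneous revisions provide no shortcuts.

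**Lemma 4.2.** *The chain induced by CTL satisfies the hypothesis of Lemma 3.1.*

*Proof.* Consider a transition from $z=(a,x)$ to $z'=(b,x')$. If $a=b$, take $h=-\phi(a)$ and apply Lemma 4.1. Otherwise, set
$$h=-\phi(a)+\sum_{i:\,b_i\ne a_i}R\big(a,(b_i,a_{-i})\big).$$
Every agent present at a node is a claimant of that node. By (1), every reading therefore satisfies $\hat u_i\ge u_i(x_i,I_{x_i}(a)\setminus\{i\})$. Since the agents randomize independently, $\pi(z)P(z,z')\le\epsilon^h$.

Now apply the revisions one at a time, with the shifts last, to obtain $a=a^0,\dots,a^k=b$. Let $k'$ be the number of annexations and releases. Let $\Delta$ be the sum of the positive parts of the cost changes. Let $\ell_j\in[0,1]$ be the reward lost in step $j$, which is zero unless that step is a release.

Each step lowers $\phi$ by at most its lost reward plus the positive part of its cost change. Hence, for every $j$,
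$$H(a^{j-1},a^j)\le-\phi(a)+\Delta+\sum_{l=1}^k\ell_l+\min\{1,k'\}.\tag{4}$$
If $k'=0$, the right side equals $h$. If $k'\ge1$, then $\sum_{l\ge2}\ell_l\le k'-1$, so the right side is at most $-\phi(a)+\Delta+\ell_1+k'$. This is at most $h$, because $\ell_1$ is evaluated at the profile $a$.

By (3) and Lemma 4.1, undoing the revisions in reverse order gives a path from $z'$ to $z$ of level at most $h$. ∎

**Lemma 4.3.** *Let $D=n(2n)^n$. From any initial state and for every $t\ge1$,*
$$\Pr[x_i(t)\ne p_i(t)]\le D(q+1/t).$$

*Proof.* An agent away from its post follows a shortest route back within its territory with probability at least $(2n)^{-n}$, whatever the other agents do. Hence it stays away for $s$ further steps with probability at most
$$e_s=\big(1-(2n)^{-n}\big)^{\lfloor s/n\rfloor}.$$
We have $\sum_{s\ge0}e_s=D$, and so $e_t\le D/t$. An absence begins with probability at most $q$ in each step. Summing over the step in which the current absence began, and allowing for an initial absence, gives the bound $qD+e_t$. ∎

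**Theorem 4.4.** *Let all agents follow CTL in a territory game that satisfies the assumptions of Section III-A. Then, for every $\epsilon\in(0,1)$ and every state $(a,x)$,*
$$\frac1C\,\frac{\epsilon^{-\phi(a)}}{Z}\le\mu(a,x)\le C\,\frac{\epsilon^{-\phi(a)}}{Z},\tag{5}$$
*where $Z=\sum_z\pi(z)$ and $C=(N^2\kappa^{-m})^N$. The constant $C$ does not depend on $\epsilon$, the rewards, or the costs. Moreover:*

1. *For fixed $q$, the stochastically stable states are exactly those whose profiles maximize $\phi$.*
2. *For $q=1/\ln(1/\epsilon)$, the stationary probability that the profile maximizes $\phi$ and every agent is at its post tends to one as $\epsilon\to0$.*

*Proof.* Lemmas 3.1 and 4.2 give (5), which implies the first claim. Suppose that every nonmaximal value of $\phi$ is at least $g>0$ below the maximum. Then (5) and Lemma 4.3, with $t\to\infty$, give
$$\mu\big(\phi(a)<\max\phi\ \text{ or }\ x\ne p\big)\le NC\epsilon^g+mDq.\tag{6}$$
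Since $C$ is polynomial in $1/q$, the second claim follows. ∎

## V. Optimal Partitioning and Coverage

In this section, we use the unit reward, so an agent senses its teammates only through its contact bit.

### A. Partitioning

Let $A_i$ contain all pairs $(p,F)$ with $F$ connected and $p\in F$. These actions are joined by revisions. Indeed, a territory can be reduced to its post by releasing leaves of a spanning tree. A single-node territory can then cross an edge by an annexation, a shift, and a release.

**Theorem 5.1.** *Let $m\le n$, and let all agents follow CTL with*
$$c_i(p,F)=\tfrac12|F|+\lambda J_i(p,F),\qquad q=\frac1{\ln(1/\epsilon)},\qquad\lambda=\sqrt q.$$
*For every connected graph and all costs $J_i$, the following event has stationary probability tending to one as $\epsilon\to0$: the territories and posts solve the partitioning problem optimally, and every agent is at its post.*

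*Proof.* Collecting the terms of (2) node by node gives
$$\phi(a)=\frac n2-\frac12\sum_v\big||I_v(a)|-1\big|-\lambda\sum_iJ_i(a_i).$$
The first sum is zero for a partition and at least one otherwise. A connected partition exists, as can be seen by deleting $m-1$ edges from a spanning tree.

Hence there is a $g_0>0$ with the following property. For all sufficiently small $\lambda$, the maximizers of $\phi$ are exactly the optimal solutions, and every other profile is worse by at least $\lambda g_0$. Since $C$ does not depend on the costs, (6) bounds the failure probability by
$$O\Big((\ln(1/\epsilon))^{mN}e^{-g_0\sqrt{\ln(1/\epsilon)}}\Big)+mDq,$$
which tends to zero. ∎

For example, take node weights $\omega\ge0$, a nondecreasing function $\psi$, and
$$J_i(p,F)=\sum_{v\in F}\omega(v)\,\psi(d_F(p,v)).$$
We always have $d_F\ge d$. For distinct posts, the Voronoi cells with ties broken by index contain shortest paths to their posts, so they attain equality. Therefore, the placement in Theorem 5.1 globally minimizes
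$$\sum_v\omega(v)\,\psi\big(\min_id(x_i,v)\big).$$
This is the graph version of the locational cost in [2]. For $\psi(y)=y$, it is the $p$-median cost studied in [3].

### B. Coverage and Convergence Time

For the coverage problem, let $A_i$ contain the pairs $(p,F)$ such that $d_F(p,v)\le\delta_i+1$ for all $v\in F$, and let
$$c_i(p,F)=|\{v\in F:d_F(p,v)>\delta_i\}|.\tag{7}$$
Thus an agent may claim nodes just beyond its range, but it pays one unit for each. It follows that $\phi(a)\le f(p)$. Equality holds for the *full profile* $\bar a(p)$, in which $F_i=\mathcal N_{p_i}^{\delta_i}$ for all $i$. Hence the posts of any maximizer of $\phi$ maximize $f$.

**Lemma 5.2.** *The following sequences of adjacent profiles exist.*

1. *For any $a$ with posts $p$, a sequence from $a$ to $\bar a(p)$ with $H\le2-\phi(a)$ at each step.*
2. *If $p'$ is obtained from $p$ by moving one agent along an edge, a sequence from $\bar a(p)$ to $\bar a(p')$ with $H\le2-\min\{f(p),f(p')\}$ at each step.*

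*In particular, any two actions in $A_i$ are joined by revisions.*

*Proof.* For the first claim, each agent annexes the missing nodes of its ball in order of distance from the post. This never increases its cost. It then releases the nodes outside the ball. Each release saves one unit of cost and loses at most one unit of reward. Hence $\phi$ never decreases, and $R\le2$ at each step.

For the second claim, let $i$ be the moving agent, with old ball $B$ and new ball $B'$. A shortest path from either post to a node of its own ball lies in $B\cap B'$, except possibly for its last node. So, whenever $B\cap B'\subseteq F\subseteq B\cup B'$, both $(p_i,F)$ and $(p_i',F)$ belong to $A_i$. Their costs are $|F\setminus B|$ and $|F\setminus B'|$, respectively.

Let $X\subseteq B\setminus B'$ and $X'\subseteq B'\setminus B$ consist of the nodes claimed by no other agent. The agent proceeds as follows:

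1. It releases $(B\setminus B')\setminus X$.
2. It annexes $X'$.
3. It shifts its post to $p_i'$.
4. It releases $X$.
5. It annexes the rest of $B'$.

Every annexation and release in this sequence leaves $\phi$ unchanged and has $R\le2$. The shift changes $\phi$ from $f(p)$ to $f(p')$, and it has $H=-\min\{f(p),f(p')\}$. ∎

Define the *depth* $\Gamma\ge0$ as the least number with the following property. From every placement $p$, some sequence of single-agent edge moves reaches an optimal placement while keeping $f\ge f(p)-\Gamma$.

**Theorem 5.3.** *Let all agents follow CTL with the costs (7). For every connected graph, all ranges $\delta_i\ge1$, every initial state, and every $t\ge1$,*
$$\Pr[f(x(t))<\max f]\le C_1\Big(\epsilon+\frac{\epsilon^{-\Gamma-2}}t\Big)+mDq,$$
*where $C_1$ is independent of $\epsilon$ and $t$ and is polynomial in $1/q$ for each instance. In particular, let $q=1/\ln(1/\epsilon)$ and fix $\xi>0$. Then this probability tends to zero as $\epsilon\to0$, uniformly over $t\ge\epsilon^{-\Gamma-2-\xi}$.*

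*Proof.* Let $Y$ be the set of states whose profiles maximize $\phi$. By Lemmas 4.1 and 5.2, and since $\phi(a)\le f(p)$, each state $(a,x)$ has a path to $Y$ of level at most $-\phi(a)+\Gamma+2$. By Lemma 3.1, we may apply Lemma 3.2 with $\eta=\theta\epsilon^{\Gamma+2}/C$. Hence $Y$ is not reached by time $t$ with probability at most $N^2/(\eta t)$.

For $z^*\in Y$, $z\notin Y$, and every $s\ge0$, stationarity and the integrality of $\phi$ give
$$P^s(z^*,z)\le\frac{\mu(z)}{\mu(z^*)}\le C\epsilon.$$
By the strong Markov property, $\Pr[z(t)\notin Y]\le N^2/(\eta t)+NC\epsilon$. If $z(t)\in Y$ and all agents are at their posts, then $x(t)$ is optimal. Lemma 4.3 completes the proof. ∎

For comparison, BLLL with exact utilities has a stationary distribution proportional to $\epsilon^{-f}$ up to constant factors. If $\Gamma>0$, there is a placement $p$ from which every route to an optimum meets $\{f\le f(p)-\Gamma\}$. The inequality $P^s(p,\cdot)\le\mu(\cdot)/\mu(p)$ then shows that BLLL reaches an optimum within $t$ steps with probability $O(t\epsilon^\Gamma)$. Thus BLLL needs time of order at least $\epsilon^{-\Gamma}$ from its worst start, and CTL adds at most 2 to this exponent on every graph.

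## VI. Unreliable Sensors

So far, the sensor could miss contacts but could not invent them. We now consider the opposite case, $\beta=0$ and $0<\alpha<1$, with the unit reward. A single alarm is no longer conclusive, so we slow the agents down and let them wait for a persistent alarm.

The *slow CTL* algorithm gives each agent one flag.

- An unflagged agent does nothing with probability $1-\epsilon$. Otherwise, it executes a CTL step with $w=0$, except that picking a release only raises its flag.
- A flagged agent that reads no contact lowers its flag.
- A flagged agent that reads a contact lowers its flag without releasing with probability $\epsilon/3$. With probability $\epsilon^{1+[c_i(a_i')-c_i(a_i)]^+}/3$, it instead carries out the pending release $a_i'$, executes line 9, and lowers its flag. Otherwise, it waits.

Let $s(z)$ be the number of flagged agents that are alone at their nodes in state $z$.

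**Lemma 6.1.** *For $\epsilon\le1/2$, slow CTL is irreducible and satisfies the hypothesis of Lemma 3.1 with $\pi(z)=\epsilon^{-\phi(a)+s(z)}$ and $\theta=(c_0q)^m$. Here $c_0>0$ depends only on $n$ and $\alpha$.*

*Proof.* We first construct paths between flag-free states. Those with the same profile $a$ are joined at level at most $1-\phi(a)$. Those with adjacent profiles are joined at level at most $H'$, where $H'=H+1$ for shifts and $H'=H$ otherwise. The construction is that of Lemma 4.1. For a release, gather the claimants, raise the flag, and release the node. While the flag is up, $s$ equals the partial utility of that node, as required. The function $H'$ is symmetric.

Next, any state $z$ is joined in both directions to its flag-free version at level at most
$$-\phi(a)+\max\{1,s(z)\}.\tag{8}$$
To remove the flags, let all lone agents lower theirs together, and then let the others do so one at a time. To restore the flags, reverse this order.

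Now consider a transition $z\to z'\ne z$ with profiles $a$ and $b$. Call a change in an agent's state *slow* unless it consists only of a lone agent lowering its flag. Let $k$ be the number of slow changes, and let $\Delta$ be the sum of the positive parts of the cost changes. Then $\pi(z)P(z,z')\le\epsilon^h$ for
$$h=-\phi(a)+\Delta+s(z)+k.$$

Let $L$ be the number of *lost* nodes, meaning those claimed in $a$ but not in $b$. Apply the revisions one at a time, with the annexations first. The total reward lost is $L$. Hence each step has $H'\le-\phi(a)+\Delta+L+1$, and $-\phi(b)\le-\phi(a)+\Delta+L$.

To return from $z'$ to $z$, remove the flags, undo the revisions, and restore the positions and flags. By (8), this path has level at most
$$-\phi(a)+\Delta+\max\{s(z),\,L+1,\,L+s(z')\}.$$
It remains to bound the last two entries by $s(z)+k$.

Each lost node is released either by at least two agents or by one lone flagged agent. It therefore contributes at least two to $s(z)+k$. Also, $s(z)+k\ge1$ because $z'\ne z$. Hence $L+1\le s(z)+k$.

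Finally, consider the lost nodes and the nodes that hold a lone flagged agent in $z'$. These are $L+s(z')$ distinct nodes. In $z$, each of them held a lone flagged agent or an agent that made a slow change. Indeed, a new lone flag appears only when a flag is raised or a companion leaves. Distinct nodes give distinct agents, so $L+s(z')\le s(z)+k$. ∎

By a *finite-state rule*, we mean a family of time-invariant randomized controllers, indexed by $\epsilon$, whose number of states on each instance does not depend on $\epsilon$. Agents with the same private data use the same controller.

**Theorem 6.2.** *Consider a contact sensor with $\alpha,\beta\in[0,1)$.*

1. *If $\alpha\beta=0$, then finite-state rules solve both problems of Section II on every connected graph, with stationary probability tending to one as $\epsilon\to0$.*
2. *If $\alpha\beta>0$, then no finite-state rule makes the expected long-run fraction of optimal coverage tend to one. This holds already for two agents of range 1 that start in the same state on a six-node path.*

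The second part is an instance of the finite-memory error floor of Hellman and Cover [20]. A similar floor for symmetry breaking is given in [21, Prop. 8].

*Proof.* For $\alpha=0$, the first part follows from Theorems 5.1 and 5.3.

For $\beta=0<\alpha$, use slow CTL with the same actions, costs, and parameters. An absence from the post begins with probability at most $q\epsilon$ per step. A flag comes down in expected time at most $3/\epsilon$. After that, the next $n$ or fewer executed steps lead straight to the post with probability at least $(2n)^{-n}$. Hence an absence has mean length $O(1/\epsilon)$, uniformly in $q$ and the costs, and $\mu(x\ne p)=O(q)$. Together with Lemmas 3.1 and 6.1, this gives (6) with different constants. The limits follow as before.

For the second part, let $S$ be the number of position-memory states of one agent. Let $M_0$ and $M_1$ be its transition matrices for the two readings, and set
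$$M=\tfrac12(M_0+M_1),\qquad\gamma=\min\{\alpha,1-\alpha,\beta,1-\beta\}>0.$$
The joint transition matrix lies entrywise between $4\gamma^2M\otimes M$ and $4M\otimes M$.

Under $M\otimes M$, the agents are independent and identically distributed. They are therefore in the same state with probability at least $1/S$ at every time. The two chains have the same forests in the tree theorem, and these forests all have the same number of edges, which is less than $S^2$. Hence the actual agents share a node for an expected long-run fraction of at least $\gamma^{2S^2}/S$, for every $\epsilon$. They then cover at most three nodes, whereas the optimum is six. ∎

## VII. Simultaneous Experiments in CFCM

CTL needs only a constant exponent to control simultaneous revisions, because each revision affects at most one node. We now determine the corresponding exponent for CFCM.

In CFCM, all agents have range $\delta$. A stationary agent at $v$ starts an experiment with probability $\epsilon^r$, where $r>0$, and picks $v'\in\mathcal N_v^1$ uniformly. It follows a walk from $v$ to $v'$ that visits all of $\mathcal N_v^\delta\cup\mathcal N_{v'}^\delta$. Any such walk is admissible in [1], and we fix one for each pair.

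At its last visit to a node, the agent marks the node as free if no other agent is within distance $\delta$. It then chooses between $v$ and $v'$ with probabilities proportional to $\epsilon^{-\hat U}$, where $\hat U$ counts the free nodes in the corresponding ball. Let
$$\nu=\nu(\mathcal G)=\max_{(v,v')\in E}|\mathcal N_v^\delta\setminus\mathcal N_{v'}^\delta|.$$
The main theorem of [1] asserts that only optimal placements are stochastically stable when $r>\nu$. Its proof replaces an edge of a resistance tree by a cheaper edge, a step that can create a cycle.

**Theorem 7.1.** *If $r\ge2\nu$, then the stochastically stable placements of CFCM are exactly the optimal ones. For every integer $\nu\ge5$, there are a graph with this value of $\nu$, two agents with $\delta=2$, and admissible walks such that a suboptimal placement is stochastically stable for all $0<r\le2\nu-4$.*

*Proof.* The stationary probability that no agent is experimenting tends to one, so it suffices to observe the chain at those times. Call the interval between two observations a *run*.

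A run with $k$ experiments has length $O(k)$, and there are at most exponentially many such runs in $k$. Each has probability at most $\epsilon^{kr}$. Hence every possible observed transition $p\to p'\ne p$ has probability of order $\epsilon^{r+\rho(p,p')}$, where $r+\rho$ is the least exponent of a run that realizes it.

A run with one experiment has exact estimates. It moves one agent along an edge and offers the value $[f(p)-f(p')]^+$ for $\rho$. A run with $k\ge2$ experiments offers a value of at least $(k-1)r$.

*Sufficiency.* Take $\pi$ to be a suitable constant multiple of $\epsilon^{-f}$, and let $h=-f(p)+r+\rho(p,p')$. If a cheapest run has one experiment, then the reverse move has level at most $h$.

If it has $k\ge2$ experiments, undo its at most $k$ moves one at a time. Every placement on the way has $f\ge f(p)-k\nu$, so this path has level at most $-f(p)+r+k\nu$. Since $k\nu\le(k-1)r$, this is at most $h$. Lemma 3.1 gives the first claim.

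*The graph.* Arrange cliques $V_0,\dots,V_{11}$ in a cycle, and join consecutive cliques completely. Let $|V_0|=|V_6|=1$ and $|V_3|=|V_9|=2$, and let the other cliques have size $\nu$. An agent in $V_j$ covers $V_{j-2},\dots,V_{j+2}$, so $\nu(\mathcal G)=\nu$. Let $g=n-f$ be the number of uncovered nodes.

The uncovered cliques form either an opposite pair or an arc of length at least two. If $g<2\nu$, their indices therefore belong to one of two families:
$$\begin{aligned}\mathcal A&:\ \{0,6\},\{11,0\},\{0,1\},\{5,6\},\{6,7\},\\ \mathcal B&:\ \{3,9\},\{2,3\},\{3,4\},\{8,9\},\{9,10\}.\end{aligned}$$
The optimal placements have the agents in $V_3$ and $V_9$. They have $g=2$ and belong to $\mathcal A$. Every placement in $\mathcal B$ has $g\ge4$.

Two placements that differ by one move share an uncovered clique, whereas $\mathcal A$ and $\mathcal B$ involve disjoint sets of cliques. Hence every sequence of single moves from $\mathcal B$ to an optimum passes through $g\ge2\nu$.

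*The walks.* Use the following walks from $V_3$ to $V_4$ and from $V_9$ to $V_{10}$. Here $j$ denotes one node of $V_j$, and $\underline j$ denotes all its nodes in turn:
$$3,\,2,\,\underline1,\,\underline2,\,\underline3,\,\underline4,\,\underline5,\,6,\,5,\,4,$$
$$9,\,10,\,\underline{11},\,0,\,11,\,\underline{10},\,\underline9,\,\underline8,\,\underline7,\,8,\,9,\,10.$$
Let both walks start at time 0. The first agent is in $V_1$ at times $2,\dots,\nu+1$, while the second is in $V_{11}$. The second agent is in $V_7$ at times $3\nu+6,\dots,4\nu+5$, while the first is in $V_5\cup V_6$.

So neither agent marks as free any node that it would lose, and each accepts its move with probability at least $1/2$. This double move has $\rho\le r$. It can be followed by the single moves
$$(4,10)\to(5,10)\to(5,11)\to(6,11)\to(6,0),$$
along which $g$ takes the values $2\nu,2\nu,2\nu,\nu+2,4$. Thus every optimal placement $p^*$ has a path of total $\rho$ at most $r$ to a placement $b$ in $\mathcal B$ with $g(b)=4$.

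*Stability.* Let $r\le2\nu-4$. If no optimal placement is stochastically stable, we are done. Otherwise, take a spanning tree of least total $\rho$, rooted at an optimal $p^*$, and let $b$ be as above.

Follow the tree path from $b$. Let $y\to y'$ be its first edge that has $\rho\ge r$ or $g(y')\ge2\nu$. Such an edge exists, since edges with $\rho<r$ are single moves. The earlier edges are single moves within $\mathcal B$, and on each of them $\rho$ is the positive part of the change in $g$.

Delete $y\to y'$ and reverse the earlier edges. This saves at least
$$\rho(y,y')+g(y)-4\ge\min\{r,\,2\nu-4\}=r,$$
and it leaves a forest with roots $p^*$ and $b$. Now insert the path from $p^*$ to $b$ constructed above, replacing the outgoing edges of its interior placements. This costs at most $r$ and produces a spanning tree rooted at $b$. Hence the suboptimal placement $b$ is stochastically stable. ∎

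## VIII. Conclusion

In this paper, we studied agents that sense their teammates only by meeting them. We showed that patrolling a stored territory, and yielding nodes more readily upon contact, reproduces the Gibbs distribution up to factors independent of the noise. In the small-noise limit, this gives globally optimal connected partitions for arbitrary private costs and globally optimal coverage for private ranges. For binary contact sensors, one-sided error is exactly what finite-state agents need. We also showed that CFCM needs an experimentation exponent of about $2\nu(\mathcal G)$ in the worst case, whereas CTL controls simultaneous revisions with a constant exponent.

The constants in our bounds grow very rapidly with the instance. It remains open how large the noise in CTL can be on a given family of graphs.
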